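# PaGoDA's Training Stability Without Eigenvalues: A Short Proof by Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

PaGoDA trains a one-step generator with a reconstruction loss and an adversarial loss. The main theorem of Kim et al. states that alternating gradient descent on this objective converges locally, at an exponential rate, to a manifold of equilibria. Their proof flattens the manifold and imports three results: a Hurwitz criterion, a spectral lemma for alternating updates, and a convergence theorem for manifolds of fixed points. We give a self-contained proof that needs none of these steps. One quadratic inequality, applied twice, supplies a norm in which every training step shrinks the distance to the manifold. A geometric series then finishes the proof. The argument uses fewer hypotheses and also covers generators with redundant parameters.

## 1 Introduction

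Adversarial training [2] can circle an equilibrium without approaching it, even when each player has one parameter [3]. Kim et al. [1] showed that the reconstruction loss of PaGoDA prevents this locally, once its weight is large enough. Their main text has two theorems. The optimality theorem follows quickly from the classical analysis of GANs. The stability theorem (Theorem 3.2 of [1], stated rigorously there as Theorem B.9) carries the difficulty, and it is the one we simplify.

The existing proof follows Mescheder et al. [3]. It passes from the loss to the spectrum of a Jacobian, then to the spectrum of the update, and finally back to the nonlinear iteration. We estimate the iteration directly, in three stages. Below, $J$ is the Jacobian of the training field at the equilibrium, and $e$ is a displacement of the parameters.

> **The Proof in Three Stages**
>
> **Stage 1.** (Damping) Bound $-e\cdot Je$ below by the squared length of the generator part of $e$.
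>
> **Stage 2.** (Change of Norm) Apply this bound to both $e$ and $Je$, and add.
>
> **Stage 3.** (Contraction) Compare each iterate with a nearest equilibrium in the norm $(|e|^2+|Je|^2)^{1/2}$.

The norm in Stage 2 comes from the theory of hypocoercivity [7, 8]. The nearest-point comparison in Stage 3 is familiar from gradient descent near a manifold of minima [11]. Our contribution is to combine them into a complete proof of the stability theorem that uses only calculus. Appendix A.2.4 compares this proof with earlier work.

## 2 Preliminary

Let $E$ be a fixed encoder. Let $G_\theta$ be a generator with $\theta\in\mathbb R^N$, and let $D_\psi$ be a real-valued discriminator with $\psi\in\mathbb R^M$. We take $x\sim p_{\rm data}$ and $z\sim p_{\rm prior}$, and write $p_\theta$ for the law of $G_\theta(z)$. The Euclidean norm and inner product are $|\cdot|$ and $a\cdot b$. For a weight $\eta>0$, the objective is

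$$
\mathcal L(\theta,\psi)=\eta\,\mathcal L_{\rm rec}(\theta)+\mathbb E\, f(D_\psi(x))+\mathbb E\, f\big(-D_\psi(G_\theta(z))\big),
\qquad
\mathcal L_{\rm rec}(\theta)=\mathbb E\,|x-G_\theta(E(x))|^2. \tag{1}
$$

Write $\xi=(\theta,\psi)$. The training field is $v=(-\nabla_\theta\mathcal L,\ \nabla_\psi\mathcal L)$. Alternating gradient descent with learning rate $h$ is the map $\mathcal F_h(\theta,\psi)=(\theta',\psi')$, where

$$
\theta'=\theta-h\nabla_\theta\mathcal L(\theta,\psi),\qquad
\psi'=\psi+h\nabla_\psi\mathcal L(\theta',\psi). \tag{2}
$$

The target sets of the two players are

$$
\begin{aligned}
\mathcal M_G&=\{\theta:\ p_\theta=p_{\rm data}\ \text{ and }\ G_\theta(E(x))=x\text{ almost surely}\},\\
\mathcal M_D&=\{\psi:\ D_\psi=0\ \text{ and }\ \nabla_xD_\psi=0\text{ on }\operatorname{supp}p_{\rm data}\}.
\end{aligned}
$$

We fix $\xi^*=(\theta^*,\psi^*)\in\mathcal M_G\times\mathcal M_D$ and let $J$ be the Jacobian of $v$ at $\xi^*$.

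## 3 Stability by Contraction

### 3.1 Stage 1: Damping of the Generator

For $e=(u,w)\in\mathbb R^N\times\mathbb R^M$, the interaction between the players cancels in $e\cdot Je$. For large $\eta$, the remaining terms give

$$
-e\cdot Je\ \ge\ |u|^2 .
$$

This does not yet control the discriminator. Consider the Dirac example of [3], with $p_{\rm data}=\delta_0$, $G_\theta\equiv\theta$ and $D_\psi(x)=\psi x$. Writing $b=f'(0)\neq0$, we have $J(u,w)=(bw-2\eta u,\,-bu)$. Thus $-e\cdot Je=2\eta u^2$, which vanishes on the whole $w$-axis.

### 3.2 Stage 2: A Norm That Also Sees the Discriminator

An error in the discriminator makes the generator move, so it appears in the generator part of $Je$. We therefore apply Stage 1 to $Je$ as well. In the example, the two quantities add up to

$$
2\eta\big(u^2+(bw-2\eta u)^2\big),
$$

which is positive definite. In general, their sum is positive in every direction not tangent to the equilibria. This sum is the rate at which $\tfrac12(|e|^2+|Je|^2)$ decreases along $\dot e=Je$.

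### 3.3 Stage 3: Contraction Toward a Nearest Equilibrium

The displacement from a nearest equilibrium is normal to the manifold, so Stage 2 applies to it. Each step therefore multiplies the distance to the manifold by at most $1-ch$, for some $c>0$. The length of a step is at most a constant times $h$ times this distance, so the steps are summable.

### 3.4 Optimality and Training Stability

For completeness, we prove both theorems from the main text of [1].

**Theorem 3.1** [Informal]. *If the reconstruction and adversarial losses have a common minimizer, then every optimal PaGoDA generator has law $p_{\rm data}$.*

**Theorem 3.2** [Informal]. *Under the hypotheses of Kim et al., for large $\eta$ and small $h$, training started near $\xi^*$ stays near $\xi^*$ and converges exponentially to a point of $\mathcal M_G\times\mathcal M_D$.*

The precise statements are Theorems A.1 and A.2, which Appendix A proves in full.

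## 4 Conclusion

The reconstruction loss damps the generator, and errors in the discriminator show up in the generator's velocity. A norm that measures both position and velocity turns these two facts into a one-step contraction. This is all that PaGoDA's stability theorem requires.

## A Theoretical Analysis

### A.1 Optimality Analysis

This subsection is independent of the stability proof. It is essentially the argument of [1], with the needed fact from [2] proved in place.

Let $\mathcal G$ be a class of generators, and let $p_G$ be the law of $G(z)$. The adversarial loss at the optimal discriminator is

$$
V(G)=\sup_D\ \big\{\mathbb E\log D(x)+\mathbb E\log\big(1-D(G(z))\big)\big\},
$$

where $D$ ranges over measurable functions with values in $[0,1]$.

**Theorem A.1.** *Let $\lambda>0$. Suppose that a loss $\ell:\mathcal G\to[0,\infty)$ and $V$ have a common minimizer, and let $G^*$ minimize $\ell+\lambda V$.*

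1. *If some member of $\mathcal G$ has law $p_{\rm data}$, then $p_{G^*}=p_{\rm data}$. This applies in particular to $\ell=\mathcal L_{\rm rec}$.*
2. *If $\ell(G)=\mathbb E|G(z)-G_{\rm teacher}(z)|^2$ and $G_{\rm teacher}\in\mathcal G$, then $G^*$ has the teacher's law. Hence $p_{G^*}\ne p_{\rm data}$ whenever the teacher's law differs from $p_{\rm data}$.*

The two conditions on $\mathcal G$ spell out the expressiveness that [1] uses implicitly. A class with one element shows that they cannot be omitted.

*Proof of Theorem A.1.* Let $G^\circ$ be a common minimizer. The numbers $\ell(G^*)-\ell(G^\circ)$ and $\lambda(V(G^*)-V(G^\circ))$ are nonnegative, and their sum is at most zero. So $G^*$ minimizes both losses. In case 2 this gives $\ell(G^*)=0$, as required.

For case 1, if $p_G=p_{\rm data}$, then $D(1-D)\le\frac14$ gives $V(G)\le-\log4$. Otherwise, choose a set $S$ with $p_{\rm data}(S)>p_G(S)$ and take $D=(1+t\mathbf 1_S)/2$. For small $t>0$,

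$$
V(G)\ge-\log4+p_{\rm data}(S)\log(1+t)+p_G(S)\log(1-t)>-\log4 .
$$

Every minimizer of $V$ therefore has law $p_{\rm data}$. ∎

### A.2 Stability Analysis

#### A.2.1 Preliminaries and Statement

We adopt the smoothness that [1] uses to compute its Jacobian. The maps $f$, $\theta\mapsto G_\theta(z)$ and $(\psi,x)\mapsto D_\psi(x)$ are $C^2$. Near $\xi^*$, expectations may be differentiated twice under the integral sign, with continuous derivatives. In particular, $v$ is $C^1$ near $\xi^*$, and $\mathcal M_D$ is closed.

**Assumption I.** The point $\xi^*\in\mathcal M_G\times\mathcal M_D$ satisfies the following.

- **(i)** $f'(0)\ne0$ and $f''(0)\le0$.
- **(ii)** Near $\psi^*$, the set $\mathcal M_D$ is a $C^1$ submanifold of $\mathbb R^M$. Its tangent space at $\psi^*$ is denoted by $T_D$.
- **(iii)** The matrix $A=\mathbb E\big[\nabla_\theta G_{\theta^*}(E(x))^{\top}\nabla_\theta G_{\theta^*}(E(x))\big]$ is positive definite.
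- **(iv)** $\partial_wH(\psi^*)\neq0$ for every $w\notin T_D$, where $H(\psi)=\nabla_\theta\,\mathbb E D_\psi(G_\theta(z))\big|_{\theta=\theta^*}$.

The hypotheses of [1, Theorem B.9] imply Assumption I. That theorem requires $f'(0)>0$ and $f''(0)<0$, and it requires the matrix inside the expectation in (iii) to be positive definite at every data point. It has three further hypotheses that we do not use: $E$ is not the identity, $\mathcal M_G$ is a manifold, and $\nabla_x^2D_{\psi^*}$ satisfies a sign condition.

Put

$$
\Gamma=\{\theta^*\}\times\mathcal M_D\ \subset\ \mathcal M_G\times\mathcal M_D,\qquad T=\{0\}\times T_D .
$$

The set $\Gamma$ is closed. Near $\xi^*$ it is a $C^1$ submanifold, with tangent space $T$ at $\xi^*$.

**Theorem A.2.** *Suppose that Assumption I holds and that $\eta$ is sufficiently large. Then there are $c,C,\delta,h_0>0$, with $ch_0<1$, such that the following holds. If $0<h\le h_0$ and $|\xi_0-\xi^*|<\delta$, the iterates $\xi_{k+1}=\mathcal F_h(\xi_k)$ converge to a point $\xi_\infty\in\Gamma$, and*

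$$
|\xi_k-\xi_\infty|\le C(1-ch)^k\operatorname{dist}(\xi_0,\Gamma)\qquad\text{for all }k\ge0. \tag{3}
$$

*Remark.* This is the full conclusion of [1, Theorem B.9]. The points of $\mathcal M_G\times\mathcal M_D$ near $\xi^*$ are fixed points, by Lemma A.3 below, so the theorem shows that they all lie in $\Gamma$. Each such point $p$ is Lyapunov stable, because (3) gives $|\xi_k-p|\le(1+2C)|\xi_0-p|$.

Kim et al. phrase local convergence as exponential stability at each point of the set. If $\psi^*$ is isolated in $\mathcal M_D$, then (3) gives exactly that for small $\delta$. Otherwise the phrase must be read as in [3], meaning convergence to some point of the set, since an orbit started at a neighboring equilibrium never moves.

#### A.2.2 Training Contracts the Distance to Equilibrium

For a vector $e=(u,w)$, write $e_\theta=u$ for its generator part.

**Lemma A.3** (Stage 1). *The field $v$ vanishes on $\mathcal M_G\times\mathcal M_D$ near $\xi^*$. Moreover, for all sufficiently large $\eta$,*

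$$
-e\cdot Je\ge|e_\theta|^2\qquad\text{for all }e, \tag{4}
$$

$$
\big(J(0,w)\big)_\theta=f'(0)\,\partial_wH(\psi^*)\qquad\text{for all }w. \tag{5}
$$

*Proof of Lemma A.3.* Let $\theta\in\mathcal M_G$ and put $g(t)=f(t)+f(-t)$. The nonnegative function $\mathcal L_{\rm rec}$ vanishes at $\theta$, so its gradient does too. Since $p_\theta=p_{\rm data}$,

$$
\mathcal L(\theta,\psi)=\mathbb E\,g(D_\psi(x)),\qquad
-\nabla_\theta\mathcal L(\theta,\psi)=\mathbb E\Big[f'\big(-D_\psi(G_\theta(z))\big)\;\nabla_\theta\big[D_\psi(G_\theta(z))\big]\Big]. \tag{6}
$$

Let $\psi\in\mathcal M_D$. The first identity and $g'(0)=0$ give $\nabla_\psi\mathcal L=0$. In the second identity, the two factors equal $f'(0)$ and $0$ almost surely. Hence $v=0$. Differentiating the second identity at $\xi^*$ in the direction $(0,w)$ gives (5), by the product rule.

For (4), the mixed derivatives cancel:

$$
-e\cdot Je=u^\top\nabla^2_\theta\mathcal L(\xi^*)\,u-w^\top\nabla^2_\psi\mathcal L(\xi^*)\,w .
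$$

The first identity in (6) gives $w^\top\nabla_\psi^2\mathcal L(\xi^*)\,w=2f''(0)\,\mathbb E\big[(\partial_wD_{\psi^*}(x))^2\big]\le0$. The reconstruction residual is zero at $\theta^*$, so

$$
\nabla_\theta^2\mathcal L(\xi^*)=2\eta A+K,
$$

where $K$ is the $\theta$-Hessian of the last term of (1). Since $K$ does not depend on $\eta$ and $A$ is positive definite, $2\eta A+K\succeq I$ for large $\eta$. ∎

Fix such an $\eta$. Define an inner product and its norm by

$$
\langle e,e'\rangle=e\cdot e'+Je\cdot Je',\qquad \|e\|^2=|e|^2+|Je|^2 .
$$

**Lemma A.4** (Stage 2). *For every $e\notin T$, we have $\langle e,Je\rangle<0$.*

*Proof of Lemma A.4.* Apply (4) to $e$ and to $Je$, and add:

$$
-\langle e,Je\rangle\ge|e_\theta|^2+|(Je)_\theta|^2 .
$$

If the right side is zero, then $e=(0,w)$, and (5) gives $\partial_wH(\psi^*)=0$. Assumption I(iv) then gives $w\in T_D$, so $e\in T$. ∎

Let $\Delta(\xi)=\min_{p\in\Gamma}\|\xi-p\|$.

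**Lemma A.5** (Stage 3). *There are $c,B,r,h_0>0$, with $ch_0<1$, such that for $\|\xi-\xi^*\|<r$ and $0<h\le h_0$,*

$$
\|\mathcal F_h(\xi)-\xi\|\le Bh\,\Delta(\xi),\qquad \Delta(\mathcal F_h(\xi))\le(1-ch)\,\Delta(\xi). \tag{7}
$$

*Proof of Lemma A.5.* Choose any point $p\in\Gamma$ nearest to $\xi$, and put $e=\xi-p$. Since $\|e\|\le\|\xi-\xi^*\|$, we have $p\to\xi^*$ as $\xi\to\xi^*$. If $e=0$, then $\xi$ is a fixed point and (7) holds, so assume $e\ne0$. All asymptotic notation refers to $(\xi,h)\to(\xi^*,0)$.

Since $v$ is $C^1$ and $v(p)=0$, we have $v(\xi)=Je+o(\|e\|)$. The intermediate point $(\theta',\psi)$ in (2) is within $O(h\|e\|)$ of $\xi$, so $v$ equals $Je+o(\|e\|)$ there too. Therefore

$$
\mathcal F_h(\xi)-\xi=h\big(Je+o(\|e\|)\big). \tag{8}
$$

This gives the first inequality in (7).

By Lemma A.4 and compactness, there is $c>0$ such that $\langle n,Jn\rangle\le-3c$ for all unit vectors $n$ orthogonal to $T$. Here lengths and orthogonality refer to $\langle\cdot,\cdot\rangle$. Because $p$ is a nearest point, $e$ is orthogonal to the tangent space of $\Gamma$ at $p$. That space tends to $T$ as $p\to\xi^*$, so every limit point of $e/\|e\|$ is such a vector $n$. Hence $\langle e,Je\rangle\le-2c\|e\|^2$ for $\xi$ near $\xi^*$.

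For small $r$ and $h_0$, (8) now gives

$$
\Delta(\mathcal F_h(\xi))^2\le\|\mathcal F_h(\xi)-p\|^2=\|e\|^2+2h\langle e,Je\rangle+o(h\|e\|^2)\le(1-2ch)\|e\|^2 .
$$

The second inequality follows, since $1-2ch\le(1-ch)^2$. ∎

*Proof of Theorem A.2.* Put $W(\xi)=\|\xi-\xi^*\|+(B/c)\Delta(\xi)$. By (7), $W(\mathcal F_h(\xi))\le W(\xi)$ whenever $W(\xi)<r$. Thus $\{W<r\}$ is an invariant neighborhood of $\xi^*$, independent of $h$. For $\xi_0$ in this neighborhood, (7) applies at every step and yields

$$
\Delta(\xi_k)\le(1-ch)^k\Delta(\xi_0),\qquad
\sum_{j\ge k}\|\xi_{j+1}-\xi_j\|\le\frac Bc\,(1-ch)^k\Delta(\xi_0).
$$

So the iterates converge, and their limit lies in the closed set $\Gamma$. Equivalence of the two norms gives (3). ∎

#### A.2.3 Generators with Redundant Parameters

The positive definiteness hypothesis of [1], like Assumption I(iii), makes $\theta^*$ an isolated zero of $\mathcal L_{\rm rec}$. The following extension is not needed for their theorem. It allows $\mathcal M_G$ to have positive dimension.

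**Theorem A.6.** *Replace Assumption I(iii) by the following: near $\theta^*$, the set $\mathcal M_G$ is a $C^1$ submanifold with tangent space $T_G$ at $\theta^*$, and $u^\top Au>0$ for all $u\notin T_G$. Then Theorem A.2 holds with $\Gamma$ equal to the intersection of $\mathcal M_G\times\mathcal M_D$ with a small closed ball about $\xi^*$.*

*Proof of Theorem A.6.* Now $T=T_G\times T_D$. The proofs that $v=0$ on $\Gamma$ and that (5) holds did not use I(iii), and they are valid for every $\eta$. Differentiating $v=0$ along $\Gamma$ shows that $J$ vanishes on $T$ for every $\eta$. In particular, the symmetric matrices $A$ and $K$ both vanish on $T_G$.

Let $\Pi$ be the Euclidean projection onto $T_G^\perp$. For large $\eta$, the proof of (4) now gives $-e\cdot Je\ge|\Pi e_\theta|^2$. The Hessian of $\mathcal L$ at $\xi^*$ is symmetric and vanishes on $T_G\times\{0\}$, so $(Je)_\theta\in T_G^\perp$ for every $e$. Hence, for $e=(u,w)$,

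$$
-\langle e,Je\rangle\ge|\Pi u|^2+|(Je)_\theta|^2 .
$$

If the right side is zero, then $u\in T_G$, so $Je=J(0,w)$. By (5) and I(iv), $w\in T_D$. Thus Lemma A.4 holds for the new $T$, and the rest of the proof is unchanged. ∎

#### A.2.4 Literature on Proofs of Local Stability

Local convergence of adversarial training is usually proved through eigenvalues. Nagarajan and Kolter [4] treat the continuous-time dynamics. Mescheder et al. [3] treat discrete updates near manifolds of equilibria, and their method is reused in [1] and [5]. Wang and Chizat [6] give a short spectral criterion for games with partial curvature and an invertible Jacobian. Using such a criterion here would still leave the passage from eigenvalues to a nonlinear iteration with non-isolated fixed points. Table 1 shows what replaces each part of the spectral method.

**Table 1: Comparison of the two proofs of the stability theorem.**

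| Task | Kim et al. [1], following [3] | This paper |
|---|---|---|
| Second derivatives | Formulas for all Jacobian blocks | Only (4) and (5), with $K$ never computed |
| Non-isolated equilibria | Flatten the manifold and conjugate the dynamics | Choose a nearest point |
| Linear stability | Rank argument and an imported Hurwitz criterion | Apply (4) twice |
| Alternating updates | Imported spectral lemma [3, Lemma A.5] | An error term in (8) |
| Nonlinear convergence | Imported theorem [3, Theorem A.3] | Expand a square and sum a geometric series |

Each of our tools has precedents.

- **Stage 1** is a reduced form of the Jacobian calculation in [1, 3, 4].
- **Stage 2** verifies, modulo $T$, the case $m=1$ of the hypocoercivity condition in [7, Eq. (2.7)]. Achleitner et al. [8, Section 2] observe that this condition directly supplies a strict Lyapunov functional for a linear system. Using the squared velocity as a Lyapunov function goes back to Krasovskii. Cherukuri et al. [9] combine it with the squared distance to the saddle set for convex–concave flows. Qu and Li [12] use a quadratic Lyapunov function with a tuned cross term for primal–dual flows.
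- **Stage 3** follows the pattern of Fehrman et al. [11] for minimization. Nearest-point normals also appear in the study of saddle flows in [10]. Our argument needs neither uniqueness nor smoothness of the nearest point.

## B Limitations

Like the original theorem, Theorem A.2 is local and concerns exact gradients of a smooth population loss. The constant $c$ comes from compactness, and we do not claim that $1-ch$ is the sharp rate. The simplification claimed here concerns the stability theorem, since the optimality argument was already short. We do not revisit the Wasserstein estimates in Appendix B.1 of [1], which neither theorem uses.
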